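# A sharp consistency criterion for the objective general index in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the sample objective general index of a normal population is consistent, for an arbitrary covariance matrix. We obtain its risk with the exact leading constant, and upper and lower tail bounds whose exponents agree asymptotically. These give necessary and sufficient conditions for weak consistency and for complete convergence. The sample weight can be inconsistent even when consistent estimation is possible. A scalar correction removes this gap and attains the local minimax risk, including the constant.

## 1 Introduction

A ranking built from many attributes needs a weight for each of them. Sei [7] chose the weights so that every weighted attribute has the same covariance with the total score, and called that score the objective general index (OGI). The same equation defines the equal risk contribution portfolio in finance [5]. In practice the weights are computed from $n$ observations of $p$ attributes, and one would like to know how large $n$ must be.

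Bando, Sei and Yata [1] studied this question for $N(0,\Sigma)$ samples, scaled so that the population weight is the all-one vector $\mathbf 1$. They state that the sample weight $\hat w$ is weakly consistent if $p\operatorname{tr}(\Sigma)/n\to0$. Their main theorem is the bound

$$
\mathrm P(\|\hat w-\mathbf 1\|\ge\varepsilon)\le 4p\exp\left(-\frac{Cn\varepsilon^2}{(\max_i\sigma_{ii})p^2}\right),\qquad n\ge n_0(\varepsilon), \tag{1}
$$

with strong consistency when $\max_i\sigma_{ii}=O(1)$ and $p^2\log p/n\to0$. The later journal version [2], which we know only from its abstract, uses random matrix theory to obtain consistency under $p/n\to0$ and further conditions. Sei treated fixed $p$ in [9], where an estimator asymptotically better than $\hat w$ is given. He also made a non-rigorous replica calculation for spiked models with $p$ proportional to $n$ [8].

We show that, for every $\Sigma$, the error is governed by two spectral sums, one measuring variance and the other bias. The resulting criterion is necessary and sufficient, so it covers every sufficient condition for normal samples and this loss. The right side of (1) is replaced by $\exp(-n\varepsilon^2/(4p))$, and this exponent has the correct order for every $\Sigma$. In particular, $p^2/n\to0$ gives strong consistency with no assumption on $\Sigma$. We also find the best performance that any estimator can have.

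The main difficulty is that the equation for $\hat w$ is nonlinear and $\Sigma$ may be arbitrarily ill-conditioned. Euclidean perturbation bounds such as [12, Proposition 6.2] involve an upper bound on the weights. We instead use a global bound for their logarithms. We combine it with a concentration argument adapted from Bobkov and Ledoux [3] and with Gaussian inequalities of Šidák [10] and Talagrand [11].

Section 2 fixes the setting and Section 3 states the results. The theorems are proved in Section 4. Section 5 lists remaining questions.

## 2 Problem setting

Functions and quotients of vectors are taken coordinatewise, and $D_v$ is the diagonal matrix with diagonal $v$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xi\|_{L^2}=(\mathrm E\|\xi\|^2)^{1/2}$. The positive constants $C,c$, and those implicit in $O(\cdot)$, are absolute and may change from line to line.

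Call a matrix $A$ *admissible* if it is positive semi-definite and $v^\top Av>0$ for all nonzero $v\ge0$.

**Lemma 1** ([6]). *If $A$ is admissible, then $Av=\mathbf 1/v$ has exactly one positive solution $v=w(A)$.*

This solution minimizes the convex function $\psi(v)=\frac12v^\top Av-\sum_i\log v_i$. Put $\bar A=D_{w(A)}AD_{w(A)}$, so that $\bar A\mathbf 1=\mathbf 1$.

Let $n>p$, and let $\Sigma$ be admissible, possibly singular. Write the data matrix as $X=Z\Sigma^{1/2}$, where $Z\in\mathbb R^{n\times p}$ has independent $N(0,1)$ entries, and put

$$
W=Z^\top Z/n,\qquad S=X^\top X/n=\Sigma^{1/2}W\Sigma^{1/2}.
$$

Almost surely $W$ is positive definite, and hence $S$ is admissible.

**Definition 1** ([7]). The *objective weight* is $w=w(\Sigma)$, and the *sample objective weight* is $\hat w=w(S)$.

The loss in [1] is $\|\hat w/w-\mathbf 1\|$. We also use $\|\log(\hat w/w)\|$. If either loss tends to zero, so does the other, and their ratio tends to one. Both are invariant under rescaling of the variables, so we assume throughout the *equisum* normalization

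$$
\Sigma\mathbf 1=\mathbf 1 .
$$

**Definition 2.** For positive semi-definite $A$, let

$$
m(A)=\operatorname{tr}\{A(I+A)^{-1}\},\qquad k(A)=\operatorname{tr}\{A(I+A)^{-2}\}.
$$

For admissible $A$, let $d(A)=k(\bar A)+1/4$.

Abbreviate $d=d(\Sigma)$ and $m=m(\Sigma)$. If $1,\mu_2,\dots,\mu_p$ are the eigenvalues of $\Sigma$, then

$$
d=\frac12+\sum_{j=2}^p\frac{\mu_j}{(1+\mu_j)^2},\qquad m=\frac12+\sum_{j=2}^p\frac{\mu_j}{1+\mu_j}.
$$

Finally, put

$$
a=\frac{\mathbf 1}{\sqrt p},\qquad \tau=\sqrt{\frac pn},\qquad r=\left(\frac{pd}{n}+\frac{pm^2}{4n^2}\right)^{1/2}.
$$

Since $1/2\le d\le m\le\min(p,\operatorname{tr}\Sigma)$, we have

$$
\frac{p}{2n}\le r^2\le\frac{5p\min(p,\operatorname{tr}\Sigma)}{4n}. \tag{2}
$$

## 3 Main results

In limit statements $n\to\infty$, and $p$ and $\Sigma$ may depend on $n$ in any way. We begin with the risk and weak consistency.

**Theorem 1.** *There is an absolute constant $C_0$ such that, for $n\ge2p+2$,*

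$$
\bigl|\,\|\log\hat w\|_{L^2}-r\,\bigr|\le C_0\tau r. \tag{3}
$$

*Along any sequence with $n>p$, we have $\|\hat w-\mathbf 1\|\to0$ in probability if and only if $r\to0$.*

The main theorem concerns the tail. Let $\phi(s)=e^{-s}-1+s$ and $\bar r=(1+C_0\tau)r$.

**Theorem 2.**

(i) *If $n\ge2p+2$ and $\varepsilon\ge\bar r$, then*

$$
c\exp\left\{-\frac n2\,\phi\Bigl(\frac{2\varepsilon+\tau}{\sqrt p}\Bigr)\right\}
\le \mathrm P(\|\log\hat w\|\ge\varepsilon)\le
\exp\left\{-\frac{n-p-1}{2}\,\phi\Bigl(\frac{2(\varepsilon-\bar r)}{\sqrt p}\Bigr)\right\}. \tag{4}
$$

(ii) *There is an absolute constant $C_1$ such that, for $C_1r\le\varepsilon\le1$,*

$$
c\exp\left(-\frac{2n\varepsilon^2}{p}\right)\le\mathrm P(\|\hat w-\mathbf 1\|\ge\varepsilon)\le\exp\left(-\frac{n\varepsilon^2}{4p}\right). \tag{5}
$$

(iii) *The series $\sum_n\mathrm P(\|\hat w-\mathbf 1\|\ge\varepsilon)$ converges for every $\varepsilon>0$ if and only if*

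$$
r\to0\quad\text{and}\quad\sum_ne^{-\eta n/p}<\infty\ \text{ for every }\eta>0. \tag{6}
$$

*Thus (6) implies strong consistency. It is also necessary for strong consistency if the samples for different $n$ are independent.*

If $r\to0$ and $\varepsilon$ is fixed, the ratio of the two exponents in (4) tends to one. If also $p\to\infty$, then

$$
\mathrm P(\|\log\hat w\|\ge\varepsilon)=\exp\{-(1+o(1))\,n\varepsilon^2/p\},
$$

whatever $\Sigma$ is.

The bound (5) implies (1) for $\varepsilon\le1$. Indeed, $p\max_i\sigma_{ii}\ge\operatorname{tr}\Sigma\ge1$, and for $\varepsilon<C_1r$ inequality (2) makes (1) trivial when its constant is small enough. For $\Sigma=I$ the exponent improves by a factor of order $p$.

By (2), condition (6) holds for every $\Sigma$ when $p^2/n\to0$. Theorem 1 with $\Sigma=I$ shows that no weaker condition on $(n,p)$ alone suffices.

The second term of $r^2$ comes from a bias in the direction of $\mathbf 1$. To remove it, define the scale equivariant estimator

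$$
\tilde w=\bigl(1-m(\bar S)/n\bigr)^{1/2}\,\hat w .
$$

This resembles a degrees-of-freedom adjustment in ridge regression. For $\Sigma=I$, the corresponding factor $1-p/(2n)$ already appears in the replica calculation of [8].

**Theorem 3.** *Let $n\ge2p+2$. In (ii) and (iii), let $\Sigma$ be positive definite and put $\mathcal U=\{\Gamma:\Sigma/2\preceq\Gamma\preceq2\Sigma\}$.*

(i) $\mathrm E\|\log\tilde w\|^2=(1+O(\tau))\,pd/n$.

(ii) *With the infimum taken over all estimators $\check w$ based on $n$ observations from $N(0,\Gamma)$,*

$$
\inf_{\check w}\ \sup_{\Gamma\in\mathcal U}\ \frac{n}{p\,d(\Gamma)}\,\mathrm E_\Gamma\Bigl\|\log\frac{\check w}{w(\Gamma)}\Bigr\|^2=1+O(\tau^{2/3}).
$$

(iii) *An estimator that is weakly consistent uniformly over $\mathcal U'=\{\Gamma\in\mathcal U:d(\Gamma)\le2d\}$ exists if and only if $pd/n\to0$. In that case $\tilde w$ is such an estimator.*

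As an example, take $\Sigma=aa^\top+\theta(I-aa^\top)$ with $p\to\infty$. The conditions for weak consistency are as follows.

| $\theta$ | Sufficient condition of [1] | Exact condition for $\hat w$ | Optimal condition, attained by $\tilde w$ |
|---|---|---|---|
| $1/p$ | $n\gg p$ | $n\gg p$ | $n\gg p$ |
| $1$ | $n\gg p^2$ | $n\gg p^2$ | $n\gg p^2$ |
| $\sqrt p$ | $n\gg p^{5/2}$ | $n\gg p^{3/2}$ | $n\gg p^{3/2}$ |
| $p$ | $n\gg p^3$ | $n\gg p^{3/2}$ | $n\gg p$ |

Part of the improvement holds without normality. Recall that $m\le\min(p,\operatorname{tr}\Sigma)$.

**Proposition 1.** *Let the observations be independent copies of a centered vector $x$ with equisum covariance $\Sigma$. Suppose that $\mathrm E(v^\top x)^4\le\beta(v^\top\Sigma v)^2$ for all $v$, with $\beta$ fixed, and that $S$ is almost surely admissible. If $pm/n\to0$, then $\hat w$ is weakly consistent.*

*Proof.* Put $H=I+\Sigma$. We have $\mathrm E\|H^{-1/2}x\|^4\le\beta m^2$ and $\mathrm E(\mathbf 1^\top x)^4\le\beta p^2$. Therefore

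$$
\mathrm E\|H^{-1/2}(S-\Sigma)H^{-1/2}\|_F^2\le\frac{\beta m^2}n,\qquad
\mathrm E\|H^{-1/2}(S-\Sigma)\mathbf 1\|^2\le\frac{\beta pm}n .
$$

In particular, $I+S\succeq H/2$ with probability tending to one. For $v=\hat w-\mathbf 1$, the equation $S\hat w=\mathbf 1/\hat w$ gives

$$
\frac{v^\top(I+S)v}{1+\|v\|}\le v^\top Sv+\sum_i\frac{v_i^2}{1+v_i}=v^\top(\Sigma-S)\mathbf 1 .
$$

When $I+S\succeq H/2$, it follows that $\|v\|/(1+\|v\|)\le2\|H^{-1/2}(S-\Sigma)\mathbf 1\|$. The right side tends to zero in probability. □

## 4 Proofs

### 4.1 Deterministic lemmas

The Thompson distance $\delta(A,B)$ is the least $s\ge0$ such that $e^{-s}A\preceq B\preceq e^sA$.

**Lemma 2.** *For admissible $A$ and $B$,*

$$
\|\log w(A)-\log w(B)\|\le\frac{\sqrt p}2\,\delta(A,B).
$$

*Proof.* Assume the distance is finite. Then $A$ and $B$ have the same kernel, and $B=A^{1/2}e^HA^{1/2}$ for a symmetric $H$ with $\|H\|\le\delta(A,B)$. The matrices $A_t=A^{1/2}e^{tH}A^{1/2}$ are admissible, and $u_t=\log w(A_t)$ is smooth by the implicit function theorem.

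Put $G=D_{w(A_t)}A^{1/2}e^{tH/2}$, so that $GG^\top\mathbf 1=\mathbf 1$. Differentiating this identity gives

$$
\dot u_t=-(I+GG^\top)^{-1}G\,H\,G^\top\mathbf 1 .
$$

Here $\|(I+GG^\top)^{-1}G\|\le1/2$ and $\|G^\top\mathbf 1\|^2=p$. Integrate over $[0,1]$. □

**Lemma 3.** *Let $A$ be admissible, $q>0$, $L\ge1$, $0<\kappa\le L$ and $\|b\|_\infty\le1/(2L)$. If $A(\mathbf 1+b)=q(\mathbf 1-\kappa b)$, then*

$$
\|\log w(A)+\tfrac12(\log q)\mathbf 1-b\|\le C_L\bigl(|1-\kappa|\,\|b\|+\|b^2\|\bigr),
$$

*where $C_L$ depends only on $L$.*

*Proof.* Put $v=w(A)$, $x=(\mathbf 1+b)/\sqrt q$ and $y=Ax=\sqrt q(\mathbf 1-\kappa b)$. Let $s_i=\sqrt{x_iy_i}\ge1/2$ and $t_i=\log v_i-\frac12\log(x_i/y_i)$. Then

$$
0\le(v-x)^\top A(v-x)=\sum_i(v_i-x_i)(1/v_i-y_i)=\sum_i(1+s_i^2-2s_i\cosh t_i).
$$

Since $2\cosh t\ge2+t^2$, we get $\|t\|^2\le2\sum_i(1-s_i)^2$. Moreover,

$$
|1-s_i|\le|1-s_i^2|\le|1-\kappa||b_i|+Lb_i^2 .
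$$

The claim follows from the Taylor expansion

$$
\tfrac12\log(x_i/y_i)=-\tfrac12\log q+b_i+\tfrac12(\kappa-1)b_i+O(L^2b_i^2).\qquad\square
$$

**Lemma 4.** *Let $A$ and $B$ be positive semi-definite.*

(a) *If $\delta(A,B)\le s$, then $e^{-s}m(A)\le m(B)\le e^sm(A)$, and likewise for $k$.*

(b) *If $B=D_{e^u}AD_{e^u}$, then*

$$
|m(B)-m(A)|\le\frac{\sqrt p}2\|u\|,\qquad\Bigl|\sqrt{k(B)+\tfrac14}-\sqrt{k(A)+\tfrac14}\Bigr|\le\frac12\|u\|.
$$

*Proof.* Both $f(x)=x/(1+x)$ and $f(x)=x/(1+x)^2$ satisfy $|xf'(x)|\le f(x)$. In (a), corresponding ordered eigenvalues of $A$ and $B$ are within a factor $e^s$, which proves the claim.

For (b), put $A_t=D_{e^{tu}}AD_{e^{tu}}$. Then

$$
\Bigl|\frac{\mathrm d}{\mathrm dt}\operatorname{tr}f(A_t)\Bigr|=2\bigl|\operatorname{tr}\{D_uA_tf'(A_t)\}\bigr|\le2\|u\|\,\|A_tf'(A_t)\|_F .
$$

Use $|xf'(x)|\le1/4$ for the first function and $(xf'(x))^2\le f(x)/4$ for the second, and integrate. □

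### 4.2 Concentration

The next proof applies the Prékopa–Leindler argument of [3] to the Wishart density.

**Lemma 5.** *Let $\nu=n-p-1>0$. Let $F$ be a real function on positive definite matrices with $|F(x)-F(y)|\le\delta(x,y)$. Then*

$$
\mathrm P(F(W)-\mathrm EF(W)\ge s)\le e^{-\nu\phi(s)/2},\qquad s\ge0 .
$$

*Proof.* The density of $W$ is $e^{-V}$, where $V(x)=\frac n2\operatorname{tr}x-\frac\nu2\log\det x+\text{const}$. The variable $F(W)$ is integrable because $\delta(W,I)\le2\operatorname{tr}W-\log\det W$.

Let $e^{s_1},\dots,e^{s_p}$ be the eigenvalues of $x^{-1}y$, so that $\delta(x,y)=\max_j|s_j|$. For $0<t<1$,

$$
\frac{(1-t)V(x)+tV(y)-V((1-t)x+ty)}{t(1-t)}=\frac\nu2\sum_jh_t(s_j),
$$

where

$$
h_t(s)=\frac{\log(1-t+te^s)-ts}{t(1-t)}
$$

is nonnegative and convex.

Fix $0<\theta<1$ and put $c_t=\sup_{s\in\mathbb R}\{\theta|s|-h_t(s)\}$. On each half-line the function in braces is concave. As $t\downarrow0$ it converges pointwise to $\theta|s|-\phi(-s)$, which tends to $-\infty$ as $|s|\to\infty$. Hence the suprema converge. Since $\phi(s)\le\phi(-s)$ for $s\ge0$,

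$$
c_t\to\phi^*(\theta):=\sup_{s\ge0}\{\theta s-\phi(s)\}.
$$

For small $t$, put $f=\nu\theta F/2$ and $g=f-\nu c_t/2$. Then $g(y)-f(x)\le\frac\nu2\sum_jh_t(s_j)$, which is equivalent to

$$
e^{-V((1-t)x+ty)}\ge\bigl(e^{-tf(x)-V(x)}\bigr)^{1-t}\bigl(e^{(1-t)g(y)-V(y)}\bigr)^t .
$$

The Prékopa–Leindler inequality, with all three functions extended by zero outside the cone, gives

$$
\bigl(\mathrm Ee^{-tf}\bigr)^{1/t}\bigl(\mathrm Ee^{(1-t)f}\bigr)^{1/(1-t)}\le e^{\nu c_t/2}.
$$

By Jensen's inequality the first factor is at least $e^{-\mathrm Ef}$. Letting $t\downarrow0$ and using Fatou's lemma, we obtain $\mathrm Ee^{f-\mathrm Ef}\le e^{\nu\phi^*(\theta)/2}$. For $s>0$, apply Markov's inequality with $\theta=\phi'(s)=1-e^{-s}$. □

For $s\ge0$ we have

$$
\frac{s^2}{2+s}\le\phi(s)\le\frac{s^2}2 . \tag{7}
$$

Suppose now that $n\ge2p+2$. Applying Lemma 5 to $\pm F$ and integrating the tails gives $\mathrm E|F-\mathrm EF|^4\le C/n^2$. By Lemma 2, we may take

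$$
F(W)=\frac2{\sqrt p}\|\log w(\Sigma^{1/2}W\Sigma^{1/2})-v\|
$$

for any fixed vector $v$. Thus

$$
\operatorname{Var}\|\log\hat w-v\|\le C\tau^2. \tag{8}
$$

We may also take $F(W)=\omega:=\delta(W,I)$. By [4, Theorem II.13], all singular values of $Z$ lie within $\sqrt p+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$. Taking $t=2$ shows that the median of $\omega$ is at most $C\tau$ once $n$ exceeds an absolute constant. Since $\operatorname{Var}\omega\le C/n$, we get $\mathrm E\omega\le C\tau$. The finitely many remaining pairs $(n,p)$ are covered by enlarging $C$.

Consequently there is an absolute constant $L\ge1$ such that

$$
\mathrm E\omega^4\le C\tau^4,\qquad\mathrm P(\mathcal G^c)\le e^{-cn},\qquad\text{where }\mathcal G=\{\omega\le\log L\}. \tag{9}
$$

Since $\tau^2\ge1/n$, the Cauchy–Schwarz inequality shows that, for any random variable $U$,

$$
\mathrm EU^4\le Cn^4\quad\Longrightarrow\quad\|U1_{\mathcal G^c}\|_{L^2}\le C\tau^2. \tag{10}
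$$

### 4.3 An expansion of the sample weight

**Proposition 2.** *Let $n\ge2p+2$. There are a random number $\lambda\in[1/2,1]$ and random vectors $\xi,\Delta$ such that*

$$
\log\hat w=-\tfrac12(\log\lambda)\mathbf 1+\xi+\Delta,\qquad\mathrm E(\xi\mid\lambda)=0,
$$

*and*

$$
\|n\log\lambda+m\|_{L^2}\le C(\tau m+1),\qquad\|\xi\|_{L^2}=(1+O(\tau))\tau\sqrt d,\qquad\|\Delta\|_{L^2}\le C\tau^2\sqrt d .
$$

*Proof.* **Step 1: an exact identity.** Write $\Sigma=aa^\top+\Sigma_0$, where $\Sigma_0a=0$. Then $X=za^\top+Y$, where $z=Za\sim N(0,I_n)$ is independent of $Y=Z\Sigma_0^{1/2}$. Put $S_0=Y^\top Y/n$.

Define $\lambda\in(0,1]$ by

$$
\operatorname{tr}(\lambda I_n+YY^\top/n)^{-1}=n.
$$

The left side is continuous and strictly decreasing in $\lambda$. It is unbounded as $\lambda\downarrow0$ and at most $n$ at $\lambda=1$, so the solution exists and is unique. Set

$$
R=\lambda(\lambda I_n+YY^\top/n)^{-1},\qquad M=n^{-1}(\lambda I+S_0)^{-1}Y^\top,
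$$

$$
q=z^\top Rz/n,\qquad b=-\sqrt p\,Mz,\qquad\kappa=\lambda/q .
$$

We have $n\lambda=\operatorname{tr}R=n-m(S_0/\lambda)$, so

$$
\lambda=1-m(S_0/\lambda)/n\ge1-\tau^2\ge1/2. \tag{11}
$$

Also $a^\top M=0$, $I_n-YM=R$ and $Y^\top R/n=\lambda M$. Hence $X(\mathbf 1+b)=\sqrt p\,Rz$, and

$$
S(\mathbf 1+b)=q\mathbf 1-\lambda b=q(\mathbf 1-\kappa b). \tag{12}
$$

This identity is algebraic and holds for any nonzero value of $z$.

Define

$$
\xi=b-\frac{q-\lambda}{2\lambda}\mathbf 1,
$$

and let $\Delta$ be the remainder in the asserted expansion.

**Step 2: the leading terms.** Given $Y$, the vector $b$ is orthogonal to $\mathbf 1$ and has law $N(0,\tau^2K)$, where

$$
K=S_0(\lambda I+S_0)^{-2},\qquad\|K\|\le\tfrac12,\qquad\operatorname{tr}K=k(S_0/\lambda)/\lambda .
$$

The matrix $R$ satisfies $0\preceq R\preceq I_n$, and it is the identity on $\ker Y^\top$, which has dimension at least $n-p$. Therefore

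$$
\mathrm E(q\mid Y)=\lambda,\qquad\operatorname{Var}(q\mid Y)=\frac{2\operatorname{tr}R^2}{n^2}=\frac{2+O(\tau^2)}n,\qquad\mathrm E\{(q-\lambda)^4\mid Y\}\le\frac C{n^2}.
$$

It follows that $\mathrm E(\xi\mid Y)=0$ and

$$
\mathrm E(\|\xi\|^2\mid Y)=\tau^2\{\operatorname{tr}K+\tfrac12+O(\tau^2)\}.
$$

Since $S_0=\Sigma_0^{1/2}W\Sigma_0^{1/2}$, we have $\delta(S_0/\lambda,\Sigma_0)\le\omega+2\tau^2$. On $\mathcal G$, Lemma 4(a) and (11) give

$$
\operatorname{tr}K=(d-\tfrac12)\{1+O(\omega+\tau^2)\},\qquad-n\log\lambda=(m-\tfrac12)\{1+O(\omega+\tau^2)\}.
$$

Both quantities always lie in $[0,2p]$. By (9) and (10), the assertions about $\lambda$ and $\xi$ follow, and $\mathrm E\operatorname{tr}K\le Cd$.

**Step 3: making all coordinates of $b$ small.** Lemma 3 may not apply to (12), because a few coordinates of $b$ can be large. We therefore move $z$ slightly. Fix $Y$, and let $z'$ be the point nearest to $z$ in the closed convex set

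$$
\mathcal B=\{y\in\mathbb R^n:\|\sqrt p\,My\|_\infty\le1/(2L)\}.
$$

Put $\zeta=\|z-z'\|$, and let $\gamma$ be the standard normal law on $\mathbb R^n$.

Šidák's inequality [10] states that a centered normal vector $b$ satisfies $\mathrm P(\|b\|_\infty\le t)\ge\prod_i\mathrm P(|b_i|\le t)$. For $g\sim N(0,1)$ and $0\le\sigma\le1$, the probability $\mathrm P(|\sigma g|\le1/(2L))$ is at least $\max(c,1-C\sigma^4)$. Its negative logarithm is therefore at most $C\sigma^4$. Hence

$$
-\log\gamma(\mathcal B)\le C\tau^4\sum_iK_{ii}^2\le C\tau^4\operatorname{tr}K .
$$

Talagrand's inequality [11] states that any law $\mu$ can be coupled with $\gamma$ with mean squared distance at most $2\,\mathrm{KL}(\mu\,\|\,\gamma)$. Taking $\mu=\gamma(\cdot\mid\mathcal B)$ gives

$$
\mathrm E(\zeta^2\mid Y)\le-2\log\gamma(\mathcal B)\le C\tau^4\operatorname{tr}K. \tag{13}
$$

**Step 4: the effect of moving $z$.** We work on $\mathcal G$. Let $X',S',q',b',\kappa'$ be defined with $z'$ in place of $z$ and the same $Y$.

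The set $\mathcal B$ is invariant under translation by $\ker Y^\top$. Thus $z$ and $z'$ have the same orthogonal projection $z_\perp$ onto that space. For some $x$ we have $z_\perp=Z(a-\Sigma_0^{1/2}x)$, and $\|a-\Sigma_0^{1/2}x\|\ge1$. Hence $\|z_\perp\|^2\ge n/L$. Put $\rho=\zeta/\|z_\perp\|$, so that $\sqrt p\,\rho\le C\tau\zeta$.

For every $x\in\mathbb R^p$, both $\|Xx\|$ and $\|X'x\|$ are at least $|a^\top x|\,\|z_\perp\|$, and they differ by at most $|a^\top x|\zeta$. So $\delta(S,S')\le2\rho$, and $S'$ is admissible. Similarly, $\sqrt{nq}$ and $\sqrt{nq'}$ are at least $\|z_\perp\|$ and differ by at most $\zeta$. Together with Lemma 2, this gives $q,q'\ge1/L$ and

$$
\|\log\hat w-\log w(S')\|\le\sqrt p\,\rho,\qquad|\log q-\log q'|\le2\rho,\qquad\|b-b'\|\le\tau\zeta. \tag{14}
$$

In particular, $\kappa,\kappa'\le L$ and $|\kappa-\kappa'|\le2L\rho$. Since $\|b'\|\le\sqrt p$,

$$
\begin{aligned}
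|1-\kappa'|\,\|b'\|&\le|1-\kappa|\,\|b\|+|1-\kappa|\,\|b-b'\|+|\kappa-\kappa'|\,\|b'\|\\
&\le C(|q-\lambda|\,\|b\|+\tau\zeta).
\end{aligned}
$$

Also $(b_i')^2\le b_i^2+2|b_i'||b_i-b_i'|$, so $\|(b')^2\|\le\|b^2\|+\tau\zeta$.

Lemma 3 applies to the primed version of (12). Combining it with these estimates and (14), we obtain

$$
\|\log\hat w+\tfrac12(\log q)\mathbf 1-b\|\le C\bigl(|q-\lambda|\,\|b\|+\|b^2\|+\tau\zeta\bigr).
$$

**Step 5: the remainder.** On $\mathcal G$ we have $\log(q/\lambda)=(q-\lambda)/\lambda+O((q-\lambda)^2)$. Therefore

$$
\|\Delta\|1_{\mathcal G}\le C\bigl(\sqrt p\,(q-\lambda)^2+|q-\lambda|\,\|b\|+\|b^2\|+\tau\zeta\bigr).
$$

Conditional normality gives

$$
\mathrm E(\|b\|^4\mid Y)\le3\tau^4(\operatorname{tr}K)^2,\qquad\mathrm E(\|b^2\|^2\mid Y)=3\tau^4\sum_iK_{ii}^2 .
$$

Using also the Cauchy–Schwarz inequality and (13), the conditional second moments of the four terms are at most constant multiples of

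$$
p/n^2,\qquad\tau^2\operatorname{tr}K/n,\qquad\tau^4\operatorname{tr}K,\qquad\tau^6\operatorname{tr}K .
$$

Hence $\mathrm E(\|\Delta\|^21_{\mathcal G})\le C\tau^4d$.

Finally, Lemma 2 gives $\|\log\hat w\|\le\sqrt p\,\omega/2$, and Step 2 gives $\mathrm E\|\xi\|^4\le Cp^2$. Thus $\mathrm E\|\Delta\|^4\le Cp^2$, and (10) controls the contribution of $\mathcal G^c$. □

### 4.4 Proofs of Theorems 1 and 2

We first prove a lower tail bound valid for all $n>p$ and $\varepsilon>0$. Put $T=a^\top Sa\sim\chi_n^2/n$. Since $\hat w$ minimizes $\psi$ with $A=S$, and $\hat w^\top S\hat w=p$,

$$
\frac p2-\sum_i\log\hat w_i=\psi(\hat w)\le\psi(T^{-1/2}\mathbf 1)=\frac p2+\frac p2\log T .
$$

Both $\|\log\hat w\|$ and $\|\hat w-\mathbf 1\|$ are at least $a^\top\log\hat w$, and hence at least $-\frac{\sqrt p}2\log T$.

The density of $-\log T$ at $s$ is

$$
\frac{(n/2)^{n/2}e^{-n/2}}{\Gamma(n/2)}\,e^{-n\phi(s)/2}\ge c\sqrt n\,e^{-n\phi(s)/2},
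$$

by Stirling's formula. Integrate over $[2\varepsilon/\sqrt p,\ 2\varepsilon/\sqrt p+n^{-1/2}]$ and use (7). For either loss,

$$
\mathrm P(\text{loss}\ge\varepsilon)\ge c\exp\left\{-\frac n2\phi\Bigl(\frac{2\varepsilon+\tau}{\sqrt p}\Bigr)\right\}\ge c\,e^{-1/2}e^{-2n\varepsilon^2/p}. \tag{15}
$$

*Proof of Theorem 1.* Since $\mathrm E(\xi\mid\lambda)=0$,

$$
\|\log\hat w-\Delta\|_{L^2}^2=\frac p4\|\log\lambda\|_{L^2}^2+\|\xi\|_{L^2}^2 .
$$

By Proposition 2, the pair $(\frac{\sqrt p}2\|\log\lambda\|_{L^2},\ \|\xi\|_{L^2})$ is within $C(\tau r+\sqrt p/n)$ of $(\sqrt p\,m/(2n),\ \tau\sqrt d)$, whose length is $r$. Both $\sqrt p/n$ and $\|\Delta\|_{L^2}$ are at most $C\tau r$. This proves (3).

If $r\to0$, then $\tau\to0$ by (2), and (3) gives consistency. Conversely, suppose $\hat w$ is consistent. Then (15) forces $\tau\to0$. By (8), the variance of $\|\log\hat w\|$ tends to zero, so its convergence to zero holds in $L^2$ as well. Now (3) gives $r\to0$. □

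*Proof of Theorem 2.* The lower bounds are contained in (15). For the upper bound in (4), apply Lemma 5 to $2\|\log\hat w\|/\sqrt p$, and note that $\mathrm E\|\log\hat w\|\le\bar r$ by (3).

For (5), observe that $\|\hat w-\mathbf 1\|\le\exp(\|\log\hat w\|)-1$ and $\log(1+\varepsilon)\ge\varepsilon\log2$. If $C_1$ is large enough, then $C_1r\le\varepsilon\le1$ and (2) imply

$$
n-p-1\ge\frac{15n}{16},\qquad\log(1+\varepsilon)-\bar r\ge x:=\frac{2\varepsilon}3 .
$$

By (4) and (7),

$$
\mathrm P(\|\hat w-\mathbf 1\|\ge\varepsilon)\le\exp\left(-\frac{(n-p-1)x^2}{p+x\sqrt p}\right)\le\exp\left(-\frac{n\varepsilon^2}{4p}\right).
$$

In (iii), sufficiency follows from (5), and necessity from Theorem 1 and (15). The statements on strong consistency follow from the two Borel–Cantelli lemmas. □

### 4.5 Proof of Theorem 3

**Part (i).** Put $u=\xi+\Delta=\log(\sqrt\lambda\,\hat w)$. Then

$$
\|u\|_{L^2}=(1+O(\tau))\tau\sqrt d,\qquad\bar S=D_{e^u}(S/\lambda)D_{e^u}.
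$$

The matrix $S_0$ is the compression of $S$ to $a^\perp$, extended by zero. By eigenvalue interlacing, $|m(S/\lambda)-m(S_0/\lambda)|\le1$. Both $\lambda$ and $1-m(\bar S)/n$ are at least $1/2$. Hence (11) and Lemma 4(b) give

$$
\|\log\tilde w-u\|\le\frac{\sqrt p}n\,|m(\bar S)-m(S_0/\lambda)|\le\frac{\sqrt p}n+\frac{\tau^2}2\|u\| .
$$

The right side has $L^2$ norm at most $C\tau^2\sqrt d$, which proves (i). By scale equivariance, this also proves the upper bound in (ii) and the sufficiency in (iii).

**Two further estimates.** For any fixed vector $v$, Proposition 2 gives $\|\log\hat w-v\|_{L^2}\ge\|\xi\|_{L^2}-\|\Delta\|_{L^2}$. Thus

$$
\mathrm E\|\log w(S)-v\|^2\ge(1-C\tau)\frac{p\,d(\Sigma)}n. \tag{16}
$$

On $\mathcal G$, both parts of Lemma 4 together give

$$
|\sqrt{d(S)}-\sqrt d|\le\tfrac12\|u\|+C(\omega+\tau^2)\sqrt d .
$$

With (9) and (10), this yields

$$
\bigl\|\sqrt{d(S)}-\sqrt{d(\Sigma)}\bigr\|_{L^2}\le C\tau\sqrt{d(\Sigma)}. \tag{17}
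$$

By equivariance, (8), (16) and (17) hold without the equisum normalization.

**Part (ii), lower bound.** For positive definite $A$, the equation $Av=\mathbf 1/v$ and the identity $k(A^{-1})=k(A)$ give

$$
w(A^{-1})=\mathbf 1/w(A),\qquad d(A^{-1})=d(A). \tag{18}
$$

The first of these identities is noted in [8].

We may assume that $\eta=\tau^{2/3}$ is below a small absolute constant, since otherwise the lower bound is trivial. Put $N=\lceil\eta n\rceil$, so that $p/N\le\eta^2$ and $N\ge n^{2/3}$.

Choose the prior under which $\Gamma^{-1}$ is the sample covariance matrix of $N$ centered normal vectors with covariance $\Sigma^{-1}$. Let $X$ now denote the data drawn from $N(0,\Gamma)$, with sample covariance $S$, and put

$$
Q=\frac{N\Sigma+nS}{N+n}.
$$

By Wishart conjugacy, given $X$, the matrix $\Gamma^{-1}$ is distributed as the sample covariance matrix of $N+n$ centered normal vectors with covariance $Q^{-1}$.

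For any estimator, put $\ell=\|\log\check w-\log w(\Gamma)\|$. Applying (16) and (17) to the posterior and using (18), we obtain

$$
\mathrm E(\ell^2\mid X)\ge(1-C\eta)\frac{p\,d(Q)}n,\qquad\mathrm E\{d(\Gamma)\mid X\}\le(1+C\eta)\,d(Q). \tag{19}
$$

Consequently,

$$
\mathrm E\ell^2\ge(1-C\eta)\frac pn\,\mathrm E\,d(\Gamma).
$$

It remains to restrict to $\mathcal U$. By Lemma 2, $\|\log w(\Gamma)\|\le\sqrt p$ on $\mathcal U$. Projecting $\log\check w$ onto the ball of radius $\sqrt p$ does not increase the loss there, so we may assume $\|\log\check w\|\le\sqrt p$.

Lemmas 2 and 5 and (9), applied to the prior, give $\mathrm E\ell^4\le Cp^2$ and $\mathrm P(\Gamma\notin\mathcal U)\le e^{-cN}$. Hence

$$
\mathrm E(\ell^21_{\Gamma\notin\mathcal U})\le Cpe^{-cN}\le C\eta\,p/n .
$$

If $J$ denotes the supremum in (ii) for this estimator, then

$$
J\,\frac pn\,\mathrm E\,d(\Gamma)\ge\mathrm E(\ell^21_{\Gamma\in\mathcal U})\ge(1-C\eta)\frac pn\,\mathrm E\,d(\Gamma)-C\eta\frac pn .
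$$

Since $d(\Gamma)\ge1/2$, we conclude that $J\ge1-C\eta$.

**Part (iii), necessity.** Suppose $\check w$ is uniformly consistent over $\mathcal U'$. Consider $\Gamma_1=\Sigma+n^{-1/2}aa^\top$. Its weight is $(1+n^{-1/2})^{-1/2}\mathbf 1$, so $\|\log w(\Gamma_1)\|\ge\tau/4$. Lemma 4(a) shows that $\Gamma_1\in\mathcal U'$.

The Kullback–Leibler divergence of the sample law under $\Gamma_1$ from that under $\Sigma$ is

$$
\frac n2\{n^{-1/2}-\log(1+n^{-1/2})\}\le\frac14 .
$$

By Pinsker's inequality, these two laws cannot be distinguished with error probabilities tending to zero. Hence $\tau\to0$.

Now use the prior from part (ii). Applying (17) to the prior and to the posterior shows that $d(\Gamma)/d\to1$ and $d(\Gamma)/d(Q)\to1$ in probability. In particular $\mathrm P(\Gamma\in\mathcal U')\to1$, and so $\ell\to0$ in probability.

By (8) applied to the posterior, $\operatorname{Var}(\ell\mid X)\le C\tau^2\to0$. It follows that $\mathrm E(\ell^2\mid X)\to0$ in probability. The first inequality in (19), together with $d(Q)/d\to1$, gives $pd/n\to0$. □

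## 5 Discussion

For normal samples, the sample weight is consistent exactly when both the variance term $pd/n$ and the squared bias term $pm^2/(4n^2)$ vanish. Only the variance term is an obstacle for all estimators. The large deviation exponent depends on neither $d$ nor $m$.

Three questions are left open. First, the exact tail exponent is proved for the logarithmic loss; for the original loss, (5) determines it up to an absolute factor. Second, (3) does not identify the limiting risk when $p/n$ tends to a positive constant, the regime of [8]. Third, we do not know whether $r\to0$ remains the exact criterion under the moment assumption of Proposition 1.
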